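\documentclass{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[small]{caption}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\projSet}{\mathcal{P}}
\newcommand{\allocSet}{\mathcal{A}}
\newcommand{\truthSet}{\mathcal{G}}
\newcommand{\profA}{\boldsymbol{A}}
\newcommand{\profB}{\boldsymbol{B}}
\newcommand{\prob}{\mathbb{P}}

\title{Two Projects and a Timer: Short Proofs on Maximum Likelihood
Estimation in Participatory Budgeting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that ballots are independent and identically distributed given a ground
truth, which may be any feasible set of projects. Rey and Endriss proved that,
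even with unit costs, none of the following is then a maximum likelihood
estimator: the greedy rule, Sequential Phragm\'en, the Method of Equal Shares,
and the utilitarian and Nash rules for cardinality and cost satisfaction. For
Sequential Phragm\'en this also holds with exhaustive ground truths. We give a
shorter, self-contained proof of the whole result. It uses a single instance
with two projects, to which a third is added as a timer for Sequential
Phragm\'en.
\end{abstract}

\section{Introduction}

In \emph{participatory budgeting} (PB), a voting rule turns approval ballots
over costly projects into a set of projects that fits a budget. If one such set
is objectively the right one, and the ballots are noisy observations of it, then
choosing a rule is a problem of statistical estimation. One can then ask, for a
familiar rule, whether there is any model of the noise under which it is the
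\emph{maximum likelihood estimator} (MLE).

The main finding of \citet{ReEn23} is an impossibility theorem, which they
establish in several separate statements. With independent and identically
distributed ballots, and with every feasible set of projects a possible ground
truth, no noise model turns any of the following into an MLE: the greedy cost
approval rule, Sequential Phragm\'en, the Method of Equal Shares (MES) with any
satisfaction function, or the rules maximising utilitarian or Nash welfare for
cardinality or cost satisfaction. This is so even on unit-cost instances and,
for Sequential Phragm\'en, even if the ground truth is known to be exhaustive.

Their proof has four constructions. There is an election with unequal costs for
the greedy rule, an election with four projects and ten agents for Sequential
Phragm\'en, an election with two projects for MES, and a system of constraints
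on eight probabilities for the welfare rules.

\paragraph{Contribution.}
We prove the full impossibility theorem (Theorems~\ref{thm:proportional}
and~\ref{thm:welfare}) from the two-project election alone, by means of two
observations.

First, Sequential Phragm\'en needs no counterexample of its own. A project with
separate supporters is a \emph{timer}: it becomes affordable at a known moment,
and so caps the money that the other agents can earn before it is bought. This
puts those agents in the position they are in under MES. One inequality then
deals with both rules.

Second, if all projects fit the budget, then funding all of them is always among
the outcomes of the greedy and welfare rules. But one probability distribution
cannot dominate another without being equal to it. This deals with the five
remaining rules at once, and with every exhaustive rule.

To complete the picture, we rederive the positive results of Rey and Endriss
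without computing normalisation factors. We also show that the two normalised
utilitarian rules, whose status they left open, are not MLEs, whether the empty
allocation is excluded or given score zero. The proof of the impossibility
theorem does not use these additions.

\paragraph{Related work.}
We owe several ingredients to \citet{ReEn23}, although we assume none of their
results. The two-project instance and the profiles $\profB$ and $\profB'$ below
are their counterexample for MES. Lemma~\ref{lem:mle}(ii) isolates the reason
why their system of constraints for the welfare rules has no solution. The noise
models in our positive results are also theirs.

Lemma~\ref{lem:mle}(i) is a form of the observation of \citet{CoSa05} that MLEs
satisfy reinforcement, also called consistency. \citet{CRX09} and \citet{Piva13}
go further and characterise MLEs in terms of scoring rules. In committee
elections, inconsistency is known both for Phragm\'en's method
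\citep[Example~15.4]{Jans16} and for MES \citep{LaSk23}, and \citet{PaSc26} show
that consistency is incompatible with perfect representation and with laminar
proportionality. What the timer adds is a way to get the failure of Sequential
Phragm\'en directly from that of MES. It builds on the view, found in
\citet{PeSk20}, that both rules let agents buy candidates out of equal
endowments. For other epistemic approaches to PB, see \citet{GKSA19} on divisible
projects and \citet{HIEX26} on large electorates.

\section{Preliminaries}

We work in the model of \citet{ReEn23}. This section fixes notation and proves
the two facts about MLEs that we need.

\subsection{Participatory Budgeting}

An \emph{instance} $I = \langle \projSet, c, b \rangle$ has a nonempty finite
set $\projSet$ of projects, a positive integer cost $c(p)$ for each project, and
a positive integer budget limit~$b$. Functions on projects are extended to sets
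by summation. The instance is \emph{unit-cost} if all projects have the same
cost and this cost divides~$b$. A \emph{ballot} is any set
$A \subseteq \projSet$. A \emph{profile} $\profA$ lists one ballot per agent,
and $\oplus$ denotes the concatenation of profiles.

An \emph{allocation} $\pi \subseteq \projSet$ is \emph{feasible} if
$c(\pi) \leq b$, and \emph{exhaustive} if it is inclusion-maximal in the set
$\allocSet(I)$ of feasible allocations. A \emph{rule} $F$ assigns to each
instance and profile a nonempty set $F(I, \profA) \subseteq \allocSet(I)$. We
say that its members \emph{win} on $\profA$ and that all other allocations
\emph{lose}. A rule is exhaustive if all its winners are. An example is the
\emph{greedy cost approval rule}, which goes through all projects in decreasing
order of their number of approvals, with ties broken in every possible way, and
takes each project that still fits the budget.

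Throughout, $I_2$ is the instance with two projects $x, y$ of cost~$1$ and with
$b = 2$. Adding a project $z$ of cost~$1$, and keeping $b = 2$, gives the
instance~$I_3$. Both are unit-cost.

\subsection{The Truth-Tracking Perspective}

Fix an instance $I$ and a set $\truthSet \subseteq \allocSet(I)$ of possible
\emph{ground truths}. Unless we say otherwise, $\truthSet = \allocSet(I)$. A
\emph{noise model} specifies, for each $\pi \in \truthSet$, a probability
distribution $\prob(\,\cdot \mid \pi)$ from which ballots are drawn
independently. Zero probabilities are allowed.

\begin{definition}[Maximum likelihood estimators]
A rule $F$ is an MLE on $I$ if there is a noise model such that, for every
profile $\profA$,
\[
F(I, \profA) = \argmax_{\pi \in \truthSet} L(\profA, \pi),
\qquad \text{where } L(\profA, \pi) = \prod_{A \in \profA} \prob(A \mid \pi).
\]
It is an MLE on a class of instances if it is an MLE on each of them.
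\end{definition}

\noindent Thus a rule that is not an MLE on $I_2$, or not on $I_3$, is an MLE
neither on unit-cost instances nor in general. To prove such statements we only
use that likelihoods multiply and that probabilities sum to one.

\begin{lemma}\label{lem:mle}
Let $F$ be an MLE on $I$, for any set $\truthSet$ of ground truths.
\begin{enumerate}
\item[(i)] If $\pi$ wins on $\profA$ and on $\profA'$, then it wins on
$\profA \oplus \profA'$.
\item[(ii)] If $\pi$ wins on every one-agent profile, then so does every
$\pi' \in \truthSet$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi' \in \truthSet$. For (i), multiply
$L(\profA, \pi) \geq L(\profA, \pi') \geq 0$ by
$L(\profA', \pi) \geq L(\profA', \pi') \geq 0$. For (ii), the differences
$\prob(A \mid \pi) - \prob(A \mid \pi')$ are nonnegative and sum to $1 - 1 = 0$
over all ballots~$A$, so they all vanish.
\end{proof}

\section{Proportional PB Rules}

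Sequential Phragm\'en \citep{LCG22} and MES \citep{PPS21} both have agents pay
for projects they approve of. The former hands out the money gradually and the
latter all at once. Each rule returns all allocations that arise from some way
of breaking ties.

\begin{definition}[Sequential Phragm\'en]
Every agent starts with an empty account and earns money continuously at
rate~$1$. An unselected project $p$ is affordable when its approvers together
hold $c(p)$. Whenever there are affordable projects, the process halts if one of
them does not fit the remaining budget. Otherwise one of them is selected, and
its approvers pay for it with all they hold. The process also ends if no further
project can become affordable.
\end{definition}

\begin{definition}[MES$_\mu$]
Let $\mu$ be a satisfaction function, assigning a positive number to each
project. Each of the $n$ agents starts with a balance of $b/n$. At rate
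$\alpha \geq 0$, an agent with current balance $b_i$ offers
$\min(b_i, \alpha\mu(p))$ for each project $p$ she approves of. In every round,
take the least $\alpha$ at which the offers for some unselected project cover
its cost, select one such project, and collect the offers for it. The process
ends when there is no such~$\alpha$.
\end{definition}

\noindent Under both rules the payments for a project add up to exactly its
cost. Moreover, all agents hold the same amount until the first purchase, so the
first project is paid for in equal parts by its approvers. This can leave money
with an agent who has no further use for it. Consider the profiles
\[
\profB = (\{x\}, \{y\}) \qquad \text{and} \qquad
\profB' = (\{x, y\}, \{x, y\}).
\]

\begin{lemma}\label{lem:money}
Suppose that the four agents of $\profB \oplus \profB'$ can spend at most $1/2$
each, that they pay only for projects they approve of, and that their first
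purchase is paid for in equal parts by its approvers. Then they cannot pay for
both $x$ and~$y$.
\end{lemma}

\begin{proof}
The first project has three approvers, one of whom approves of nothing else and
so spends only $1/3$. Total spending is therefore at most
$\frac13 + 3 \cdot \frac12 < 2$.
\end{proof}

\noindent Under MES, the cap of $1/2$ is the initial balance. Under Sequential
Phragm\'en, it will be imposed by the timer~$z$.

\begin{theorem}\label{thm:proportional}
For every satisfaction function $\mu$, MES$_\mu$ is not an MLE on $I_2$.
Sequential Phragm\'en is not an MLE on $I_3$, whether or not the ground truth is
required to be exhaustive.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:mle}(i), it suffices to make $\{x, y\}$ win on two profiles
and lose on their concatenation.

For MES$_\mu$, take $\profB$ and $\profB'$. In either profile the agents have
$1$ each and buy both projects, separately in $\profB$ and jointly in $\profB'$.
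In the concatenation they have $1/2$ each, so $\{x, y\}$ loses by
Lemma~\ref{lem:money}.

For Sequential Phragm\'en, add one agent with ballot $\{z\}$ to each of $\profB$
and $\profB'$. In either profile $z$ becomes affordable at time~$1$. By then the
other two agents have earned $1$ each and can buy $x$ and $y$ as before, so
$\{x, y\}$ wins by breaking ties against~$z$. In the concatenation $z$ becomes
affordable at time $1/2$. By then the other four agents have earned $1/2$ each,
and by Lemma~\ref{lem:money} they cannot pay for both $x$ and~$y$. So $z$ is
selected and $\{x, y\}$ loses.
\end{proof}

\noindent Rey and Endriss remark that their result extends to all
\emph{refinements} of these rules, that is, to rules returning a nonempty subset
of their winners. Ours does too. For MES$_\mu$, the allocation $\{x, y\}$ is
already the only winner on $\profB$ and on $\profB'$. For Sequential Phragm\'en,
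slow the timer slightly: take eleven copies of $\profB$, respectively $\profB'$,
together with ten ballots~$\{z\}$. Both $x$ and $y$ are then bought by time
$1/11 < 1/10$, so $\{x, y\}$ is the only winner. In the concatenation one of
them is bought at time $1/33$. At time $1/20$ the approvers of the other hold
$\frac{33}{20} - \frac{22}{33} < 1$, so $z$ is selected.

\section{Welfare-Maximising Rules}

We turn to the second half of the impossibility theorem, and then to the cases
in which welfare maximisation does give an MLE. In this section, $w$ is either
the constant function~$1$ or the cost function~$c$. An agent's \emph{cardinality
satisfaction}, respectively \emph{cost satisfaction}, with $\pi$ is then
$w(A \cap \pi)$.

\subsection{Cardinality and Cost Satisfaction}

\begin{definition}[Utilitarian and Nash rules]
The utilitarian rule and the Nash rule for $w$ return the feasible allocations
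$\pi$ that maximise, respectively,
\[
\sum_{A \in \profA} w(A \cap \pi) \qquad \text{and} \qquad
\prod_{A \in \profA} w(A \cap \pi).
\]
\end{definition}

\begin{theorem}\label{thm:welfare}
If every feasible allocation is a possible ground truth, then none of the
following is an MLE on $I_2$: the utilitarian and Nash rules for cardinality or
cost satisfaction, the greedy cost approval rule, or any other exhaustive rule.
\end{theorem}

\begin{proof}
On $I_2$, the allocation $\{x, y\}$ maximises the satisfaction of any agent, and
it is the only exhaustive allocation. So under each of these rules it wins on
every one-agent profile. But $\emptyset$ loses when the one agent approves of
both projects, contrary to Lemma~\ref{lem:mle}(ii).
\end{proof}

\noindent This completes the proof of the impossibility
theorem.\footnote{Rey and Endriss write the Nash objective as a sum of
logarithms, set to $0$ if some agent has satisfaction~$0$. Their proofs work
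with the product, and we do the same. Theorem~\ref{thm:welfare} also holds for
the logarithmic formula read literally: one agent then contributes
$\log \max(1, w(A \cap \pi))$, and the proof is unchanged.}
The last argument relies on a ground truth that is not exhaustive. As Rey and
Endriss showed, this cannot be avoided with unit costs. We prove it by
describing how to sample a ballot, so that there is no normalisation factor to
compute. Let $m = |\projSet|$, and let $\pi$ be nonempty.

In the first model, the agent approves of each project independently, with
probability $2/3$ inside $\pi$ and $1/2$ outside. Then
\begin{equation}\label{eq:independent}
\prob(A \mid \pi) = 2^{|A \cap \pi|} \cdot 3^{-|\pi|} \cdot 2^{|\pi| - m}.
\end{equation}
In the second, she draws one project $p \in \pi$ with probability $w(p)/w(\pi)$,
approves of it, and tosses a fair coin for each of the other $m - 1$ projects.
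Then
\begin{equation}\label{eq:planted}
\prob(A \mid \pi) = 2^{1 - m} \cdot \frac{w(A \cap \pi)}{w(\pi)}.
\end{equation}

\begin{proposition}\label{prop:exhaustive}
On unit-cost instances, with ground truths and outcomes both ranging over the
exhaustive allocations, the utilitarian rules, the Nash rules and the greedy
cost approval rule are MLEs.
\end{proposition}

\begin{proof}
All exhaustive allocations have the same positive size and the same cost. So the
likelihood is a strictly increasing function of utilitarian welfare
under~\eqref{eq:independent}, and of Nash welfare under~\eqref{eq:planted}. The
greedy rule returns exactly the exhaustive allocations with the most approvals
in total, so it agrees with the utilitarian rules.
\end{proof}

\subsection{Normalised Satisfaction}

The \emph{normalised} utilitarian and Nash rules use the satisfaction
$w(A \cap \pi)/w(\pi)$ in place of $w(A \cap \pi)$. This ratio is undefined for
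$\pi = \emptyset$, as are the noise models that Rey and Endriss give for the
Nash rules. We therefore let outcomes and ground truths range over the nonempty
feasible allocations, and consider only instances that have one.

\begin{theorem}\label{thm:normnash}
With outcomes and ground truths ranging over the nonempty feasible allocations,
both normalised Nash rules are MLEs.
\end{theorem}

\begin{proof}
Under~\eqref{eq:planted}, the likelihood of $\pi$ given $n$ ballots is
$2^{(1 - m)n}$ times its normalised Nash welfare.
\end{proof}

\noindent Rey and Endriss ask whether the normalised utilitarian rules are MLEs
as well. The instance $I_2$ shows that they are not.

\begin{theorem}\label{thm:normutil}
Neither normalised utilitarian rule is an MLE on $I_2$. This holds both when
$\emptyset$ is excluded and when it is admitted, with score~$0$, as an outcome
and a ground truth.
\end{theorem}

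\begin{proof}
Suppose otherwise. For each of the three nonempty allocations $\pi$, put
$s_\pi = \prob(\{x\} \mid \pi)$ and $t_\pi = \prob(\{y\} \mid \pi)$. All three
win on the one-agent profiles $(\emptyset)$ and $(\{x, y\})$, so the sum
\[
s_\pi + t_\pi = 1 - \prob(\emptyset \mid \pi) - \prob(\{x, y\} \mid \pi)
\]
does not depend on $\pi$. All three also win on $\profB$, with score~$1$, so
neither does the product $s_\pi t_\pi$. Two numbers are determined up to order
by their sum and product. Hence two of the three allocations have the same
distribution of ballots, and must win on the same profiles. This is impossible,
since $\{x\}$ is the only winner on $(\{x\})$ and $\{y\}$ is the only winner on
$(\{y\})$.
\end{proof}

\section{Conclusion}

The impossibility theorem of Rey and Endriss has two causes, and both can be
seen with two projects. Under the proportional rules, merging two electorates
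can leave money with an agent who cannot use it. Under the greedy rule and the
unnormalised welfare rules, no ballot counts against funding everything.
Table~\ref{tab:results} shows where each of their results on MLEs is proved
here.

Like the original proofs, ours ask a rule to agree exactly with the likelihood
maximisers, including on very small instances. They do not rule out that these
rules track the truth well in large elections, for which \citet{HIEX26} give
positive results in a different model. It would be interesting to know, for each
rule, on exactly which instances it is an MLE.

\begin{table}[ht]
\centering
\small
\begin{tabular}{llcll}
\toprule
\textbf{Rule} & \textbf{Ground truths} & \textbf{MLE} &
\textbf{Rey and Endriss} & \textbf{Here} \\
\midrule
Sequential Phragm\'en & all, or exhaustive & no & Prop.~3 &
  Thm.~\ref{thm:proportional} \\
MES$_\mu$, any $\mu$ & all & no & Prop.~4 & Thm.~\ref{thm:proportional} \\
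Greedy & all & no & Prop.~2, Cor.~14 & Thm.~\ref{thm:welfare} \\
Nash, utilitarian & all & no & Thms.~8, 13 & Thm.~\ref{thm:welfare} \\
\midrule
Greedy (unit costs) & exhaustive & yes & Cor.~14 &
  Prop.~\ref{prop:exhaustive} \\
Nash, utilitarian (unit costs) & exhaustive & yes & Props.~7, 12 &
  Prop.~\ref{prop:exhaustive} \\
Normalised Nash & nonempty & yes & Thms.~9, 10 & Thm.~\ref{thm:normnash} \\
Normalised utilitarian & nonempty & no & open & Thm.~\ref{thm:normutil} \\
\bottomrule
\end{tabular}
\caption{The upper block is the impossibility theorem. Every negative entry
holds already on unit-cost instances. The numbering in the fourth column is that
of the arXiv version of \citet{ReEn23}.}
\label{tab:results}
\end{table}

\end{document}
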